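\documentclass[smallextended,envcountsect]{svjour3}
\usepackage[utf8]{inputenc}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{cite}
\journalname{}
\DeclareMathOperator{\dist}{dist}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Constant Factor Approximation of Multiway Cheeger Type Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of finding $k$ disjoint vertex sets in a weighted graph with small ratios $|\partial A|/|A|^{\theta}$. For $\theta=1/2$, the least sum of the ratios is the Cheeger type constant that Karkhaneei and Mahdavi-Amiri modeled on a Stiefel manifold. For every fixed rational $0<\theta<1$, we give a deterministic polynomial time algorithm that returns exactly $k$ sets and is optimal within a factor $O((1-\theta)^{-2})$. The factor depends neither on the graph nor on $k$. The same sets achieve it for the sum, the maximum and every other symmetric norm of the ratios. We also prove that the sum has no polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even on graphs of bounded degree. As an application of the method, we obtain an exact unconstrained model on the Stiefel manifold. Its penalty is the $\ell_1$ norm of the negative part, with any weight above $13$ times the maximum degree, and the optimal clusterings form its set of weak sharp minima.
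\end{abstract}

\section{Introduction}

Many graph clustering problems ask for $k$ disjoint vertex sets whose boundaries are small in comparison with their sizes. If a set $A$ is measured by $|\partial A|/|A|^\theta$, then $\theta=0$ leads to minimum cuts, and $\theta=1$ leads to ratio cuts, normalized cuts and higher order Cheeger inequalities \cite{Lux,DHJ,LOT,Li}. The exponents in between belong to isoperimetric and Sobolev inequalities of finite dimension $1/(1-\theta)$; see \cite{CY}.

In their work on nonconvex weak sharp minima, Karkhaneei and Mahdavi-Amiri \cite{KM} considered the constant
\begin{equation}\label{eq:gamma}
\gamma_k(G)=\min\Big\{\sum_{i=1}^k\frac{|\partial A_i|}{\sqrt{|A_i|}}\ :\ A_1,\dots,A_k\text{ nonempty and disjoint}\Big\}.
\end{equation}
Following Rothaus \cite{Rot}, they expressed it as the least total variation of a nonnegative matrix $U$ with orthonormal columns. In order to compute it by unconstrained optimization on the Stiefel manifold, they proposed the penalty $\|U^-\|_\beta^\beta$ and asked whether this penalty has weak sharp minima. They excluded $\beta>1$ and verified a necessary condition for $\beta<1$. It was found later that the correct error bound exponent for these constraints is $1/2$ \cite{JMWC,CHZ}, so that this route justifies only non-Lipschitz penalties. Exactness of the $\ell_1$ penalty was proved in \cite{QPX} under a calmness condition on the objective and the assumption that minimizers have no zero rows. None of these results tells how well \eqref{eq:gamma} can be solved in polynomial time.

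For the two extreme exponents much is known. When $\theta=0$, the best $k$ disjoint sets can be found in polynomial time \cite{NK}, and the best partition into $k$ sets can be approximated within a factor $2$ \cite{SV}. When $\theta=1$ and $k=2$, the problem is equivalent, up to a constant factor, to sparsest cut. This has approximations with factors $O(\log n)$ \cite{LR} and $O(\sqrt{\log n})$ \cite{ARV}, and a recent preprint shows that every constant factor is NP-hard \cite{OAI}. For general $k$, Louis and Makarychev \cite{LM} approximate the largest ratio within $O_\epsilon(\sqrt{\log n\log k})$ while returning $(1-\epsilon)k$ sets. General reductions of cut problems to trees \cite{Rac} also lose a logarithmic factor. We know of no published constant factor approximation for an exponent $0<\theta<1$.

Our main result (Theorem~\ref{thm:main}) is that a constant factor is attainable throughout this range, on all weighted graphs, with exactly $k$ sets, and with $k$ as part of the input. One output is nearly optimal for all symmetric norms of the ratios, a type of guarantee known from scheduling \cite{AERW}. The factor cannot be made arbitrarily close to $1$ unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). We also show that the model proposed in \cite{KM} is exact for all $\beta\le1$, including the exponents for which the error bound fails (Theorem~\ref{thm:exact}).

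The algorithm rests on one observation: since $|\partial A|/|A|^\theta=(|\partial A|/|A|)\,|A|^{1-\theta}$, halving the size of a set at fixed conductance reduces its ratio by a fixed factor. We use this once to round a linear program without a logarithmic loss, and once to keep the errors from accumulating as sets are added. Several tools are borrowed. The linear program is a variant of the small set expansion relaxation of Bansal et al.\ \cite{Ban}. Its rounding combines region growing \cite{LR} with the iteration that derives volume growth from a Sobolev inequality \cite{Car}. Sets that minimize conductance among their subsets were used to separate clusters by Lau \cite{Lau}, and a variant was used by Li \cite{Li}. Local improvement of disjoint sparse sets appears in \cite{OT}, and the alternation of insertions and deletions is known as floating search \cite{PNK}.

Section 2 contains notation and basic facts on cuts. In Section 3, we use distance functions to find a set of small ratio that differs substantially from given clusters. Section 4 proves the main theorem, and Section 5 proves the hardness result. Section 6 treats the model on the Stiefel manifold. Section 7 closes with some remarks.

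\section{Cuts and Subpartitions}

Let $G=(V,E)$ be a graph on $n$ vertices, with positive integer edge weights $w_{uv}$ and vertex weights $\mu_v$ given in binary. Rational weights reduce to this case by scaling. For $A\subset V$, let $\mu(A):=\sum_{v\in A}\mu_v$, and let $f(A)$ be the total weight of the edges with exactly one end in $A$. Counting edges gives the posimodular inequality
\begin{equation}\label{eq:posi}
f(A\setminus B)+f(B\setminus A)\le f(A)+f(B).
\end{equation}
For $g\in\mathbb{R}^V$, put $\|\nabla g\|_1:=\sum_{uv\in E}w_{uv}|g(u)-g(v)|$. If $g\ge0$, then the coarea formula reads
\begin{equation}\label{eq:coarea}
\|\nabla g\|_1=\int_0^\infty f(\{g>s\})\,ds.
\end{equation}

We fix a rational number $0<\theta<1$ and write
\[
\nu:=\frac1{1-\theta},\qquad q:=\frac{1+\theta}2=1-\frac1{2\nu}.
\]
By convexity, $2^\theta\le1+\theta=2q$. The \emph{ratio} and the \emph{conductance} of a nonempty set $A$ are
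\[
r(A):=\frac{f(A)}{\mu(A)^\theta},\qquad \phi(A):=\frac{f(A)}{\mu(A)}.
\]
Two ratios can be compared exactly in polynomial time, since $\theta$ is rational.

\begin{definition}[Cheeger type constants]
A \emph{$k$-subpartition} is a family $\mathcal A=(A_1,\dots,A_k)$ of nonempty disjoint subsets of $V$. Its \emph{cost} and its largest ratio are
\[
c(\mathcal A):=\sum_i r(A_i),\qquad M(\mathcal A):=\max_i r(A_i),
\]
both being $0$ for $k=0$. We denote by $\gamma_k$ and $h_k$, respectively, the minima of $c$ and $M$ over all $k$-subpartitions.
\end{definition}

Unit weights and $\theta=1/2$ give \eqref{eq:gamma}. Clearly $h_1\le\dots\le h_n$. If the members of a subpartition are listed in increasing order of ratio, then the first $j$ of them form a $j$-subpartition, and so
\begin{equation}\label{eq:lower}
r(A_j)\ge h_j\qquad(1\le j\le k).
\end{equation}

\begin{definition}[calibrable set]
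A nonempty set $A$ is \emph{calibrable} if $f(S)\ge\phi(A)\mu(S)$ for every $S\subset A$.
\end{definition}

For nonempty $A$, let $A^*$ be a nonempty subset of $A$ of least conductance. Then $A^*$ is calibrable, $\phi(A^*)\le\phi(A)$, and
\[
r(A^*)=\phi(A^*)\mu(A^*)^{1-\theta}\le r(A).
\]
Such a set can be found in polynomial time by bisection on $\lambda$, because minimizing $f(S)-\lambda\mu(S)$ over $S\subset A$ is a minimum cut problem; see \cite{LaR}.

\begin{lemma}[removal lemma]\label{lem:removal}
If $A_1,\dots,A_j$ are disjoint calibrable sets, then for every $B\subset V$,
\[
f\Big(B\setminus\bigcup_iA_i\Big)\le f(B)+\sum_i\phi(A_i)\,\mu(A_i\cap B).
\]
\end{lemma}

\begin{proof}
For a calibrable set $A$, inequality \eqref{eq:posi} gives
\[
f(B\setminus A)\le f(B)+f(A)-f(A\setminus B)\le f(B)+\phi(A)\mu(A\cap B).
\]
Remove the sets one at a time. Since they are disjoint, a removal does not change the intersection of $B$ with the later sets. \qed
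\end{proof}

\section{Level Sets of Distance Functions}

A semimetric on $V$ satisfies the axioms of a metric, except that distinct points may be at distance $0$. For a semimetric $d$, let $\B(z,t):=\{v:d(z,v)\le t\}$ and $W(d):=\sum_{uv\in E}w_{uv}d(u,v)$.

\begin{lemma}[shrinking balls lemma]\label{lem:balls}
Let $d$ be a semimetric, $x\in\mathbb{R}^V$ a nonnegative vector, and $m>0$. Suppose that $\sum_v\mu_vx_v=1$, that $|x_u-x_v|\le d(u,v)$ for all $u,v$, and that $\mu(\B(z,x_z/4))\le m$ whenever $x_z>0$. Then some ball $\B(z,x_z/4)$ with $x_z>0$ contains a nonempty set $B$ such that
\[
r(B)\le40\,\nu\,m^{1-\theta}\,W(d).
\]
For rational data, $B$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We maintain a set $R$, initially $\{v:x_v>0\}$, and write $V_z(t):=\mu(R\cap\B(z,t))$ for the current $R$. We run through the scales $t=t_0,qt_0,q^2t_0,\dots$, where $t_0:=\max_zx_z/4$. A vertex $z\in R$ is \emph{active} at scale $t$ if $t\le x_z/4$. As long as an active vertex $z$ satisfies
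\begin{equation}\label{eq:good}
V_z(qt)\ge V_z(t)/2,
\end{equation}
we record $z$, $t$, $K:=R\cap\B(z,qt)$ and $Q:=R\cap\B(z,t)$, and delete $Q$ from $R$. When no such vertex is left, we pass to the next scale.

Once $t$ is smaller than all positive distances and all positive numbers $x_z/4$, every vertex of $R$ is active and satisfies \eqref{eq:good}. So $R$ is exhausted after a number of scales that is polynomial in the size of the data.

We claim that at all times every active vertex satisfies
\begin{equation}\label{eq:inv}
x_zV_z(t)^{1-\theta}\le\frac4q\,m^{1-\theta}\,t.
\end{equation}
At the first scale at which $z$ is active, we have $x_z\le4t/q$ and $V_z(t)\le m$, so \eqref{eq:inv} holds. Deletions preserve it. If $z$ survives a scale $t$ at which it is active, then \eqref{eq:good} fails at the end of that scale. Hence
\[
V_z(qt)^{1-\theta}\le2^{\theta-1}V_z(t)^{1-\theta}\le qV_z(t)^{1-\theta},
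\]
and \eqref{eq:inv} holds at scale $qt$. This proves the claim.

Let $(z_a,t_a,K_a,Q_a)$ be the records in chronological order. The sets $Q_a$ partition the support of $x$. On $Q_a$ we have $x_v\le x_{z_a}+t_a\le\frac54x_{z_a}$, and $\mu(Q_a)\le2\mu(K_a)$ by \eqref{eq:good}. Using \eqref{eq:inv} and $2^\theta\le2q$, we obtain
\begin{equation}\label{eq:mass}
1\le\frac54\sum_ax_{z_a}\mu(Q_a)\le\frac5q\,m^{1-\theta}\sum_at_a\mu(Q_a)^\theta\le10\,m^{1-\theta}\sum_at_a\mu(K_a)^\theta.
\end{equation}

Put $\ell_a:=(1-q)t_a/2=t_a/(4\nu)$ and $g_a:=\max\{\ell_a-\dist(\cdot\,;K_a),0\}$. If $a<b$, then $K_b$ misses $\B(z_a,t_a)$ and $t_b\le t_a$. So the distance between $K_a$ and $K_b$ is at least $(1-q)t_a\ge\ell_a+\ell_b$. In particular, the functions $g_a$ have disjoint supports. If $g_a(u)>0$ and $g_b(v)>0$ with $a\ne b$, then
\[
g_a(u)+g_b(v)=\ell_a+\ell_b-\dist(u;K_a)-\dist(v;K_b)\le d(u,v).
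\]
Since each $g_a$ is $1$-Lipschitz, it follows that $\sum_a|g_a(u)-g_a(v)|\le d(u,v)$ for all $u,v$.

For $0\le s<\ell_a$, the set $\{g_a>s\}$ contains $K_a$ and lies in $\B(z_a,t_a)\subset\B(z_a,x_{z_a}/4)$. There are at most $n$ such sets in all. Let $B$ be one of least ratio. By \eqref{eq:coarea},
\[
W(d)\ge\sum_a\|\nabla g_a\|_1\ge\frac{r(B)}{4\nu}\sum_at_a\mu(K_a)^\theta.
\]
Together with \eqref{eq:mass}, this gives the assertion. \qed
\end{proof}

We use the lemma to find a set of small ratio that leaves out a fixed part of each given cluster.

\begin{proposition}\label{pro:oracle}
Given a $j$-subpartition $(A_1,\dots,A_j)$ with $0\le j<n$, one can find in polynomial time a nonempty set $B$ such that
\begin{equation}\label{eq:light}
\mu(A_i\cap B)\le\tfrac23\mu(A_i)\qquad(1\le i\le j)
\end{equation}
and $r(B)\le40\cdot3^{1-\theta}\,\nu\,h_{j+1}$.
\end{proposition}

\begin{proof}
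Take a $(j+1)$-subpartition attaining $h_{j+1}$. For each $i$, at most one of its members contains more than half of the weight of $A_i$. So it has a member $S$ with $\mu(A_i\cap S)\le\mu(A_i)/2$ for all $i$, and $r(S)\le h_{j+1}$.

For a parameter $m$, minimize $W(d)$ over all semimetrics $d$ and vectors $x\ge0$ subject to
\begin{gather*}
\sum_v\mu_vx_v=1,\qquad|x_u-x_v|\le d(u,v)\quad(u,v\in V),\\
\sum_{v\in V}\mu_v\max\{x_z-d(z,v),0\}\le m\,x_z\quad(z\in V),\\
\sum_{v\in A_i}\mu_v\max\{x_z-d(z,v),0\}\le\tfrac12\mu(A_i)\,x_z\quad(z\in V,\ 1\le i\le j).
\end{gather*}
With one auxiliary variable for each maximum, this is a linear program of polynomial size. On $\B(z,x_z/4)$ the maximum is at least $3x_z/4$. Hence, for a feasible pair and $x_z>0$, this ball has weight at most $4m/3$, and all its subsets satisfy \eqref{eq:light}.

Solve the program for each power of two $1\le m<2\mu(V)$ for which it is feasible. Apply Lemma~\ref{lem:balls} to each solution, with $4m/3$ in place of $m$, and return the set of least ratio among those obtained.

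One of the values of $m$ satisfies $\mu(S)\le m<2\mu(S)$. For this value, the pair $x=\mathbf 1_S/\mu(S)$, $d(u,v)=|x_u-x_v|$ is feasible, because $\max\{x_z-d(z,v),0\}=x_z\mathbf 1_S(v)$. Its objective value is $\phi(S)$. Therefore
\[
r(B)\le40\nu\,(3\mu(S))^{1-\theta}\phi(S)=40\cdot3^{1-\theta}\nu\,r(S),
\]
as required. \qed
\end{proof}

\section{Approximation with Any Number of Clusters}

The set supplied by Proposition~\ref{pro:oracle} may meet all the given clusters. The next lemma turns it into one additional cluster. It is essential that the coefficient of $M(\mathcal A)$ is less than $1$.

\begin{lemma}[insertion lemma]\label{lem:insert}
Let $\mathcal A=(A_1,\dots,A_j)$ be a subpartition into calibrable sets, and let $B\ne\emptyset$ satisfy \eqref{eq:light}. Consider the following operations:
\begin{enumerate}
\item[(i)] replace one $A_i$ by $A_i\cap B$ and $A_i\setminus B$;
\item[(ii)] add the set $B_0:=B\setminus\bigcup_iA_i$.
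\end{enumerate}
One of them produces a $(j+1)$-subpartition of cost at most
\[
c(\mathcal A)+qM(\mathcal A)+6\cdot2^\theta\,r(B).
\]
\end{lemma}

\begin{proof}
Write $M:=M(\mathcal A)$, $a_i:=\mu(A_i)$, $b_i:=\mu(A_i\cap B)$, $b:=\mu(B)$ and $\sigma:=\sum_{i=1}^jb_i^\theta$.

First, suppose that $\sigma\ge b^\theta/3$. Let $e_i$ be the weight of the edges between $A_i\cap B$ and $A_i\setminus B$. Then $\sum_ie_i\le f(B)\le3r(B)\sigma$. So there is an $i$ with $b_i>0$ and $e_i\le3r(B)b_i^\theta$. Since $A_i$ is calibrable, the two numbers
\[
f(A_i\cap B)-\phi(A_i)b_i,\qquad f(A_i\setminus B)-\phi(A_i)(a_i-b_i)
\]
are nonnegative, and their sum is $2e_i$. By \eqref{eq:light}, both parts of $A_i$ have weight at least $b_i/2$. Using the concavity of $s\mapsto s^{1-\theta}$, we get
\begin{align*}
r(A_i\cap B)+r(A_i\setminus B)&\le\phi(A_i)\big(b_i^{1-\theta}+(a_i-b_i)^{1-\theta}\big)+\frac{2e_i}{(b_i/2)^\theta}\\
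&\le2^\theta r(A_i)+6\cdot2^\theta r(B).
\end{align*}
As $2^\theta-1\le\theta\le q$, operation (i) has the stated cost.

Next, suppose that $\sigma<b^\theta/3$. Subadditivity of $s\mapsto s^\theta$ gives $\mu(B_0)^\theta\ge b^\theta-\sigma>2b^\theta/3$, so $B_0\ne\emptyset$. Moreover, $\phi(A_i)b_i=r(A_i)a_i^{\theta-1}b_i\le Mb_i^\theta$. Lemma~\ref{lem:removal} yields
\[
f(B_0)\le f(B)+M\sigma\le\big(r(B)+M/3\big)b^\theta.
\]
Thus $r(B_0)\le\frac32r(B)+\frac12M$. Since $q\ge1/2$, operation (ii) has the stated cost. \qed
\end{proof}

\begin{corollary}\label{cor:insert}
From any $(j-1)$-subpartition $\mathcal A$, with $1\le j\le n$, one can compute in polynomial time a list of $j$-subpartitions, one of which has cost at most
\[
c(\mathcal A)+qM(\mathcal A)+720\,\nu\,h_j.
\]
\end{corollary}

\begin{proof}
Replace each member $A$ by $A^*$, which increases neither $c$ nor $M$. Then apply Proposition~\ref{pro:oracle} and Lemma~\ref{lem:insert}, and note that $2^\theta3^{1-\theta}\le3$. \qed
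\end{proof}

To control the term $M(\mathcal A)$, we also allow deletions. If deleting the worst set does not improve the best known family with one set fewer, then the ratio of that set is at most the difference of the two costs. The corollary then becomes a contraction for these differences.

\begin{theorem}[simultaneous constant factor approximation]\label{thm:main}
Let $C_\theta:=1500/(1-\theta)^2$. There is a deterministic polynomial time algorithm which, given $G$, $w$ and $\mu$, computes a $k$-subpartition $\mathcal A_k$ for every $1\le k\le n$ with the following property. For each $1\le l\le k$, the sum of the $l$ largest ratios in $\mathcal A_k$ is at most
\[
C_\theta\,(h_{k-l+1}+\dots+h_k).
\]
In particular, $c(\mathcal A_k)\le C_\theta\gamma_k$ and $M(\mathcal A_k)\le C_\theta h_k$.
\end{theorem}

\begin{proof}
Put $\epsilon:=1/(100\nu n)$. We keep a table $\mathcal A_0,\dots,\mathcal A_n$, in which $\mathcal A_j$ is a $j$-subpartition, initially made of singletons. Each entry $\mathcal A_j$ generates the following \emph{candidates}:
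\begin{enumerate}
\item[(a)] if $j<n$, the $(j+1)$-subpartitions given by Corollary~\ref{cor:insert};
\item[(b)] for each $1\le l\le j$, the family obtained by deleting $l$ sets of largest ratio.
\end{enumerate}
A candidate of cost $c'$ is compared with the entry having the same number of sets, say of cost $c$. We use a test that accepts whenever $(1+\epsilon)c'<c$, and accepts only if $(1+\epsilon/2)c'<c$. Evaluating the costs with relative error a small multiple of $\epsilon$ provides such a test. If some candidate is accepted, it replaces the entry and the candidates are generated again. Otherwise the algorithm stops.

Every positive cost lies between $1/\mu(V)$ and $2\sum_{uv\in E}w_{uv}$, and an entry of cost $0$ is never replaced. Each replacement divides a cost by more than $1+\epsilon/2$. Hence the running time is polynomial.

Consider the final table. Write $c_j:=c(\mathcal A_j)$ and $M_j:=M(\mathcal A_j)$, and let $T_{j,l}$ be the sum of the $l$ largest ratios in $\mathcal A_j$. Every candidate satisfies $c\le(1+\epsilon)c'$, and therefore $c-c'\le\epsilon\min\{c,c'\}$. For the two types of candidates, this gives
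\begin{align}
c_j-c_{j-1}&\le qM_{j-1}+720\nu h_j+\epsilon c_j,\label{eq:up}\\
T_{j,l}&\le(1+\epsilon)c_j-c_{j-l}.\label{eq:down}
\end{align}
Let $\delta_j:=(1+\epsilon)c_j-c_{j-1}$ for $j\ge1$, and $\delta_0:=0$. Taking $l=1$ in \eqref{eq:down}, we have $M_j\le\delta_j$, and so $c_j\le n\delta_j$. Now \eqref{eq:up} gives $\delta_j\le q\delta_{j-1}+720\nu h_j+2\epsilon n\delta_j$, that is,
\begin{equation}\label{eq:rec}
\Big(1-\frac1{50\nu}\Big)\delta_j\le q\,\delta_{j-1}+720\nu h_j.
\end{equation}
Since $C_\theta=1500\nu^2$, we have
\[
qC_\theta+720\nu=C_\theta-30\nu=\Big(1-\frac1{50\nu}\Big)C_\theta.
\]
As $h_{j-1}\le h_j$, induction in \eqref{eq:rec} shows that $\delta_j\le C_\theta h_j$ for all $j$. Finally, by \eqref{eq:down},
\[
T_{k,l}\le\sum_{j=k-l+1}^k\delta_j\le C_\theta\sum_{j=k-l+1}^kh_j.
\]
The last two assertions follow from \eqref{eq:lower} with $l=k$, and from the case $l=1$. \qed
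\end{proof}

A norm $N$ on $\mathbb{R}^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. We recall the dominance theorem of Ky Fan \cite[Chapter IV]{Bha}: if $x,y\ge0$ and, for every $l$, the sum of the $l$ largest entries of $x$ is at most that of $y$, then $N(x)\le N(y)$ for every symmetric norm $N$.

\begin{corollary}\label{cor:norms}
Let $\mathcal A_k=(A_1,\dots,A_k)$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] For every symmetric norm $N$ and every $k$-subpartition $(B_1,\dots,B_k)$,
\[
N\big(r(A_1),\dots,r(A_k)\big)\le C_\theta\,N\big(r(B_1),\dots,r(B_k)\big).
\]
\item[(ii)] We have $h_1+\dots+h_k\le\gamma_k\le C_\theta(h_1+\dots+h_k)$.
\item[(iii)] A partition of $V$ into exactly $k$ nonempty sets, of cost at most $2C_\theta\gamma_k$, can be found in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main}, inequality \eqref{eq:lower} and the dominance theorem. For (iii), let $A_1$ have the largest weight, and replace it by $A_1':=V\setminus\bigcup_{i\ge2}A_i$. Then $f(A_1')\le\sum_{i\ge2}f(A_i)$ and $\mu(A_1')\ge\mu(A_i)$ for all $i$. Hence $r(A_1')\le\sum_{i\ge2}r(A_i)$. \qed
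\end{proof}

\begin{remark}
For $\theta=1$ and unit vertex weights, $\gamma_2$ lies between $\min_{0<|S|\le n/2}\phi(S)$ and twice this number. By the hardness result of \cite{OAI}, Theorem~\ref{thm:main} therefore does not extend to $\theta=1$ with any constant, unless $\mathrm{P}=\mathrm{NP}$. None of our proofs uses that result.
\end{remark}

\section{Hardness of Approximation}

We now show that some constant loss is unavoidable. An instance of three-dimensional matching consists of disjoint sets $X_1,X_2,X_3$ of a common size $N$ and a set of triples $T\subset X_1\times X_2\times X_3$. A matching is a set of pairwise disjoint triples.

\begin{proposition}[\cite{Pet}]\label{pro:3dm}
There are constants $D\ge3$ and $\epsilon_0>0$ with the following property. For instances in which each element belongs to at least one and at most $D$ triples, it is NP-hard to distinguish those having a matching of size $N$ from those in which every matching has size at most $(1-\epsilon_0)N$.
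\end{proposition}

We pass through a load balancing problem on a graph, in the manner of the scheduling reductions in \cite{LST,AERW,EKS}.

\begin{theorem}[no approximation scheme]\label{thm:hard}
For each fixed $0<\theta<1$, there is $\epsilon_\theta>0$ such that approximating $\gamma_k$ within a factor $1+\epsilon_\theta$ is NP-hard when $k$ is part of the input. This holds for simple graphs of bounded degree with unit weights, and also when the sets are required to partition $V$.
\end{theorem}

\begin{proof}
Take an instance as in Proposition~\ref{pro:3dm}. Introduce a \emph{hub} for each element and for each triple. For each triple $\tau=(a,b,c)$, introduce three \emph{items}: one of size $2$ with ends $\tau,a$, one of size $1$ with ends $\tau,b$, and one of size $1$ with ends $\tau,c$. Triples and elements of $X_1$ have \emph{quota} $2$. An element of $X_2\cup X_3$ that belongs to $s$ triples has quota $s-1$. The sizes add up to $4|T|$, and so do the quotas. We take two disjoint copies of this system and let $k$ be the total number of hubs. Thus $k\le2(3+D)N$.

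Fix an integer $L\ge2D$ with $D/(4(L-D))^\theta\le1/8$. Represent a hub of quota $p$ by a clique on $4(L-p)$ vertices, and an item of size $s$ by a clique on $4s$ vertices. Join each item to each of its two ends by one edge. Join the two copies of each hub by as many edges as are needed for exactly $D$ edges to leave every hub. The cliques are large enough that all edges between them can be chosen pairwise disjoint. The resulting graph has maximum degree at most $4L$.

An \emph{assignment} gives each item to one of its ends. Let $e_H$ be the total size given to a hub $H$ minus its quota. The hub together with its items has $D$ boundary edges and $4(L+e_H)$ vertices. So an assignment defines a partition into $k$ sets, of cost
\begin{equation}\label{eq:assign}
\sum_H\psi(e_H),\qquad\psi(e):=\frac{D}{(4(L+e))^\theta}.
\end{equation}

\emph{Step 1: some assignment has cost $\gamma_k$.}
Take any $k$-subpartition. For a member $A$, let $\hat A$ be the union of the cliques of which $A$ contains more than half. The sets $\hat A$ are disjoint. Put $s:=|A\triangle\hat A|$. A clique $Q$ with $s_Q$ vertices in $A\triangle\hat A$ has $s_Q\le|Q|/2$, and so it contains $s_Q(|Q|-s_Q)\ge2s_Q$ boundary edges of $A$. At most $s$ edges between cliques have an end in $A\triangle\hat A$. Therefore $f(A)\ge f(\hat A)+s$. Also $|A|^\theta\le|\hat A|^\theta+s$. With the convention $r(\emptyset)=\infty$ in this proof, it follows that
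\[
r(A)\ge\min\{r(\hat A),1\}.
\]

A union of $j\ge1$ items has ratio at least $2j/(8j)^\theta\ge1/4$. So $r(A)\ge1/4$ if $\hat A$ contains no hub. If $\hat A$ contains exactly one hub, let $A'$ be obtained from $\hat A$ by deleting the items not adjacent to that hub, say $j$ of them. Since $|A'|\ge4D$, we have
\[
r(\hat A)\ge\frac{D+2j}{(|A'|+8j)^\theta}\ge\frac D{|A'|^\theta}=r(A').
\]
As $r(A')\le1/8$, we get $r(A')\le r(A)$.

Let $k_0,k_1,k_2$ count the members for which $\hat A$ contains no hub, one hub, and at least two hubs. From $k_1+2k_2\le k=k_0+k_1+k_2$ we get $k-k_1\le2k_0$. Keep the $k_1$ sets $A'$, and replace all other members by the $k-k_1$ hubs not contained in these sets. These hubs cost at most $2k_0/8$ in total, while the discarded members cost at least $k_0/4$. Finally, give each uncovered item to one of its ends, which lowers the cost. We have reached an assignment without increasing the cost.

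\emph{Step 2: the gap.}
Call a hub \emph{bad} if $e_H\ne0$. The numbers $e_H$ are integers in $[-D,2D]$ with sum $0$, and $\psi$ is strictly convex. Comparing $\psi$ with its tangent at $0$, we see that \eqref{eq:assign} is at least $k\psi(0)$ plus $\kappa$ times the number of bad hubs, where $\kappa>0$ depends only on $D,L,\theta$.

Suppose that there is a matching of size $N$. In both copies, give each matching triple its two small items and each other triple its large item, and give the remaining items to the elements. No hub is bad, so $\gamma_k=k\psi(0)$.

Conversely, consider an assignment with $g$ bad hubs in the first copy. Call a triple of that copy \emph{chosen} if its large item is given to its element in $X_1$. Each element of $X_1$ that is not bad lies in exactly one chosen triple, so at least $N-g$ triples are chosen. Discard the chosen triples that are bad or contain a bad element; there are at most $Dg$ of them. Each remaining triple receives both of its small items. An element of $X_2\cup X_3$ that is not bad receives all but one of its adjacent items. Hence the remaining triples form a matching of size at least $N-(D+1)g$.

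Consequently, if every matching has size at most $(1-\epsilon_0)N$, then
\[
\gamma_k\ge k\psi(0)+\frac{\kappa\epsilon_0N}{D+1}.
\]
Since $k\le2(3+D)N$, the two cases differ by a constant factor greater than $1$. By Step 1, the optimum is attained by a partition. \qed
\end{proof}

\section{Application}

We return to the model of \cite{KM} and apply the removal lemma to prove that it is exact. In this section $\theta=1/2$ and $\mu_v=1$ for all $v$. Let $\Delta:=\max_vf(\{v\})$ be the maximum weighted degree, and let
\[
St(n,k):=\{U\in\mathbb{R}^{n\times k}:U^TU=I_k\}
\]
carry the Riemannian metric induced by $\mathbb{R}^{n\times k}$. For a matrix $U$ with columns $u_i$, write $U=U^+-U^-$ for its entrywise positive and negative parts, $\|U\|_\beta^\beta:=\sum_{v,i}|U_{vi}|^\beta$, and $\|\nabla U\|_1:=\sum_i\|\nabla u_i\|_1$. Put $\chi_A:=\mathbf 1_A/\sqrt{|A|}$ and $\chi_\emptyset:=0$, so that $\|\nabla\chi_A\|_1=r(A)$ for $A\ne\emptyset$. Let $\Omega$ be the set of matrices $(\chi_{A_1},\dots,\chi_{A_k})$ for which $(A_1,\dots,A_k)$ is a subpartition of cost $\gamma_k$. The model is
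\begin{equation}\label{eq:model}
\min_{U\in St(n,k)}F(U),\qquad F(U):=\|\nabla U\|_1+\rho\,\|U^-\|_\beta^\beta.
\end{equation}

For $\beta>1/2$, exactness cannot be deduced from an error bound. Indeed, normalize the orthogonal vectors $(1,-t^2,t)$ and $(0,1,t)$, with $t>0$ small. The resulting matrix has a negative part of order $t^2$. Its distance from the nonnegative part of $St(3,2)$ is of order $t$, since each row of a matrix in that set has at most one nonzero entry. Instead, we round the columns separately and then remove their overlaps.

\begin{lemma}[uncrossing lemma]\label{lem:uncross}
Let $k\le n$, let $A_1,\dots,A_k$ be arbitrary subsets of $V$, and let $Y:=(\chi_{A_1},\dots,\chi_{A_k})$. Then
\[
\gamma_k\le\Psi(Y):=\|\nabla Y\|_1+2\Delta\,\|Y^TY-I_k\|_1.
\]
\end{lemma}

\begin{proof}
Put $\Lambda:=2\Delta$. For $j<n$ we have $\gamma_{j+1}\le\gamma_j+\Lambda$. Indeed, a $j$-subpartition either has a member that can be replaced by two of its singletons, or consists of singletons and can be extended by another one.

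Order the sets so that $|A_1|\le\dots\le|A_k|$, and let $\omega_j:=\sum_{i<j}\langle\chi_{A_i},\chi_{A_j}\rangle$. Put $s_j:=r(A_j)+2\Lambda\omega_j$ if $A_j\ne\emptyset$, and $s_j:=\Lambda$ otherwise. Then $\Psi(Y)=\sum_js_j$. Let $J:=\{j:s_j<\Lambda\}$. For $j\in J$, in increasing order, we construct disjoint calibrable sets $S_j\subset A_j$ with
\[
p_j:=\phi(S_j)\sqrt{|A_j|}\le s_j.
\]

Given $j\in J$, let $B$ be $A_j$ minus the sets already constructed. We have $\omega_j<1/2$, and $|A_i\cap A_j|\le\langle\chi_{A_i},\chi_{A_j}\rangle|A_j|$ for $i<j$. So $|B|\ge(1-\omega_j)|A_j|>0$. The earlier sets satisfy $\phi(S_i)\le\Lambda/\sqrt{|A_i|}$, and hence Lemma~\ref{lem:removal} gives $f(B)\le f(A_j)+\Lambda\omega_j\sqrt{|A_j|}$. For $S_j:=B^*$ we obtain
\[
(1-\omega_j)p_j\le r(A_j)+\Lambda\omega_j=s_j-\Lambda\omega_j\le(1-\omega_j)s_j.
\]
This completes the construction. Since $r(S_j)\le p_j$, we conclude that
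\[
\gamma_k\le\gamma_{|J|}+(k-|J|)\Lambda\le\sum_{j\in J}s_j+\sum_{j\notin J}s_j=\Psi(Y),
\]
as claimed. \qed
\end{proof}

The next lemma uses row sums to control all inner products at once. For nonnegative matrices, this device appears in \cite{JMWC}.

\begin{lemma}\label{lem:shrink}
Let $U\in St(n,k)$ and $\eta:=\|U^-\|_1$. There is a matrix $X$ with $0\le X\le U^+$ such that
\[
\|U^+-X\|_1\le\eta,\qquad\|X^TX-I_k\|_1\le6\eta.
\]
\end{lemma}

\begin{proof}
Multiply each row of $U^+$ by a factor in $[0,1]$, so that its sum becomes the positive part of the corresponding row sum of $U$. Call the result $X$. Each row sum decreases by at most the corresponding row sum of $U^-$, which gives the first inequality. Moreover, $\|X\mathbf 1\|_2^2\le\|U\mathbf 1\|_2^2=k$. As all entries have absolute value at most $1$,
\[
k-\|X\|_2^2=\|U^-\|_2^2+\big(\|U^+\|_2^2-\|X\|_2^2\big)\le\eta+2\eta.
\]
The diagonal entries of $X^TX-I_k$ are nonpositive, and their absolute values add up to $k-\|X\|_2^2\le3\eta$. The other entries are nonnegative and add up to $\|X\mathbf 1\|_2^2-\|X\|_2^2\le3\eta$. \qed
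\end{proof}

\begin{theorem}[exact penalty and weak sharp minima]\label{thm:exact}
Suppose that $G$ is connected, $2\le k\le n$, $0<\beta\le1$ and $\rho>13\Delta$. Then the optimal value of \eqref{eq:model} is $\gamma_k$, and $\Omega$ is its set of weak sharp minima. That is, for some $\alpha>0$,
\[
F(U)\ge\gamma_k+\alpha\dist(U;\Omega)\qquad\text{for all }U\in St(n,k).
\]
\end{theorem}

\begin{proof}
Clearly $F=\gamma_k$ on $\Omega$. Fix $U\in St(n,k)$, and take $\eta$ and $X=(x_1,\dots,x_k)$ from Lemma~\ref{lem:shrink}. Then $\|U^-\|_\beta^\beta\ge\eta$, and
\begin{equation}\label{eq:tv}
\|\nabla X\|_1\le\|\nabla U^+\|_1+\Delta\eta\le\|\nabla U\|_1+\Delta\eta.
\end{equation}

Write $x_i=\sum_A\lambda_{i,A}\chi_A$ with $\lambda_{i,A}>0$, where $A$ runs over the distinct nonempty sets $\{x_i>s\}$, $s\ge0$. By \eqref{eq:coarea} and the triangle inequality,
\[
\|\nabla x_i\|_1=\sum_A\lambda_{i,A}\,r(A),\qquad\sum_A\lambda_{i,A}\ge\|x_i\|_2\ge\|x_i\|_2^2.
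\]
Let $Z_i:=\max\{1,\sum_A\lambda_{i,A}\}$. Independently for each $i$, let $y_i:=\chi_A$ with probability $\lambda_{i,A}/Z_i$, and let $y_i:=0$ with the remaining probability, which is at most $1-\|x_i\|_2^2$. Put $Y:=(y_1,\dots,y_k)$. Then $\E y_i=x_i/Z_i$ and $\E\|\nabla y_i\|_1=\|\nabla x_i\|_1/Z_i$. For $i\ne j$, independence gives $\E\langle y_i,y_j\rangle\le\langle x_i,x_j\rangle$. Hence
\begin{equation}\label{eq:gram}
\E\|Y^TY-I_k\|_1\le\|X^TX-I_k\|_1\le6\eta.
\end{equation}
Let $\sigma:=F(U)-\gamma_k$. From \eqref{eq:tv} and \eqref{eq:gram} we obtain
\begin{equation}\label{eq:gap}
\sigma\ge(\rho-13\Delta)\eta+\E\big[\Psi(Y)-\gamma_k\big]+\sum_i\Big(1-\frac1{Z_i}\Big)\|\nabla x_i\|_1.
\end{equation}
By Lemma~\ref{lem:uncross}, all terms on the right are nonnegative. So the optimal value is $\gamma_k$.

We turn to sharpness. Below, implied constants depend only on $G$, $k$ and $\rho$. The manifold is compact, and each of its components meets $\Omega$: it is connected if $k<n$, and $\Omega$ consists of all permutation matrices if $k=n$. So $\dist(\cdot\,;\Omega)$ is bounded, and it suffices to consider small $\sigma$.

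By \eqref{eq:gap}, $\eta=O(\sigma)$. The matrix $Y$ takes values in the finite set of all matrices $(\chi_{A_1},\dots,\chi_{A_k})$. On this set, the nonnegative function
\[
\Psi(Y)-\gamma_k+\|Y^TY-I_k\|_1
\]
vanishes exactly on $\Omega$. Its expectation is $O(\sigma)$ by \eqref{eq:gram} and \eqref{eq:gap}. Thus, for small $\sigma$, we have $Y\in\Omega$ with probability at least $1/2$.

Since $G$ is connected and $k\ge2$, every column of a matrix in $\Omega$ has positive total variation. So $\|\nabla x_i\|_1\ge\E\|\nabla y_i\|_1$ is bounded away from $0$, and \eqref{eq:gap} gives $Z_i=1+O(\sigma)$. Together with $\|X-U\|_1\le2\eta$, this yields $\|\E Y-U\|_2=O(\sigma)$. As $\|Y\|_2^2\le k=\|U\|_2^2$, it follows that
\[
\E\|Y-U\|_2^2\le2\langle U-\E Y,U\rangle=O(\sigma).
\]
Hence some $P\in\Omega$ satisfies $\|P-U\|_2^2=O(\sigma)$, and then $\E\|Y-P\|_2^2=O(\sigma)$. The nonzero values of $\|Y-P\|_2$ are bounded away from $0$, so also $\E\|Y-P\|_2=O(\sigma)$. Therefore
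\[
\|U-P\|_2\le\|U-\E Y\|_2+\E\|Y-P\|_2=O(\sigma).
\]
For nearby points of a compact embedded submanifold, the Riemannian and Euclidean distances are comparable. Thus $\dist(U;\Omega)=O(\sigma)$. \qed
\end{proof}

\begin{remark}
The range $\beta\le1$ is the largest possible. For the path on three vertices with unit weights and $k=2$, the matrix $P=(\chi_{\{1\}},\chi_{\{2,3\}})$ belongs to $\Omega$. Let $R_t$ be the plane rotation by the angle $t$. Then $\|\nabla(PR_t)\|_1=\|(1,-1/\sqrt2)R_t\|_1$ has a nonzero derivative at $t=0$, while the penalty is $O(|t|^\beta)$. So for $\beta>1$, the optimal value of \eqref{eq:model} is less than $\gamma_2$ for every $\rho$.
\end{remark}

\section{Concluding Remarks}

We showed that, for every fixed rational $0<\theta<1$, the multiway Cheeger type constant can be approximated within a constant factor in polynomial time, and not within every factor greater than $1$ unless $\mathrm{P}=\mathrm{NP}$. One family of exactly $k$ sets serves all symmetric norms of the ratios. We also proved that the Stiefel manifold model of \cite{KM} is exact for all $\beta\le1$, with a penalty weight depending only on the maximum degree, and that its minima are weak sharp.

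The constant $C_\theta$ is large and was not optimized, while the gap in Theorem~\ref{thm:hard} is small. The best possible approximation factor remains undetermined, as does its behavior as $\theta$ tends to $1$. We also do not know whether the families $\mathcal A_k$ can all be chosen from a single hierarchical clustering.

\end{document}
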